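# Optimization Flow Control with Random Estimation Error: Bounds Independent of Network Size

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask whether independent price estimation errors accumulate when dual-gradient flow control is run on a large network. We first treat continuous errors that are dominated by the slope of demand, such as Gaussian price errors and randomly weighted marks. Under a stepsize condition, we bound the variance of every price at every time by an explicit constant that depends on the network only through its loop gain and largest delay. Without delay the constant is exact. For integer rates driven by unweighted marks we obtain the same leading constant, assuming a small stepsize, no delay, capped prices, nondegenerate marking, and a single-link source at each link. In both cases, given strict feasibility or a price cap, all links are in the long run simultaneously close to the optimality conditions for the mean demand, with high probability and with a tolerance logarithmic in the number of links. Finally, we show that second-moment assumptions alone do not suffice: at every stepsize, one-bit feedback can produce arbitrarily large price variance on networks of bounded degree.**

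## I. Introduction

Congestion control can be viewed as a distributed solution of a utility maximization problem, in which links set prices and sources respond to the total price of their routes [2], [3]. In practice a source has to infer this price from delays or from random packet marks, as in REM [4].

Mehyar, Spanos and Low [1] modeled the resulting error as an inexact gradient and proved that link utilization keeps returning to an attraction region. They noted two limitations. In a network their argument covers only one of the links, and, being a worst-case argument, it says little about random marking. Their simulations nevertheless suggested that each link behaves well. The underlying question is one of scalability. Overlapping routes couple every link to every other, so can the errors of many distant sources add up at a single link?

Earlier stochastic analyses do not settle this. Kelly, Maulloo and Tan [2] compute covariances for a linearized model. Zhang, Zheng and Chiang [5] prove stochastic stability for a given network. Huang and Neely [6] prove exponential attraction to the optimal prices in Euclidean norm, with constants that involve the number of queues and the local growth of the dual function. With $L$ links and stepsize $\gamma$, this norm is typically of order at least $\sqrt{\gamma L}$, so such bounds control individual links only when $\gamma$ is of order $1/L$. Dimension-free concentration is known for strongly convex stochastic gradient descent [7] and for contracting random systems [8], with constants that depend on the contraction rate. However, the dual function of a network need not be strongly convex, and discrete marks do not depend on prices in a Lipschitz way. Lattice chains with a contracting drift are treated in [9], in fixed dimension.

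We give bounds that do not grow with the network, for continuous errors (Theorem 1) and for quantized marking with local traffic (Theorem 2). They yield a stochastic attraction region for all links at once (Theorem 3). We then show that quantization without further assumptions can be amplified without limit (Theorem 4). To our knowledge these results are new.

The main idea is that a source injects noise along its route and damps the prices along that same route. Comparing the two source by source eliminates the size and conditioning of the network. This is an incremental form of the passivity viewpoint of Wen and Arcak [10].

## II. Basic Model, Assumptions, and Notation

There are $L$ links with capacities $c_l$. Source $s$ uses the set of links $L(s)$, and $S(l)$ is the set of sources using link $l$. Put
$$\bar L=\max_s|L(s)|,\qquad \bar S=\max_l|S(l)|,\qquad K=\bar L\bar S .$$
The 0–1 routing matrix $R$ has columns $R_s$ and satisfies $\|R\|^2\le K$. Vector norms are Euclidean, and $e_l$ is a coordinate vector.

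With constant nonnegative integer delays $\tau^f_{ls},\tau^b_{ls}$, the route prices and link loads are
$$q_s(t)=\sum_{l\in L(s)}p_l(t-\tau^b_{ls}),\qquad y_l(t)=\sum_{s\in S(l)}x_s(t-\tau^f_{ls}).$$
Let $\tau=\max(\tau^f_{ls}+\tau^b_{ls})$. The links run
$$p_l(t+1)=\big[p_l(t)+\gamma(y_l(t)-c_l)\big]_0^{p_{\max}},\tag{1}$$
where the brackets denote clipping and $0<p_{\max}\le\infty$. The algorithm of [1], [3] has $p_{\max}=\infty$. The initial history is deterministic.

Source $s$ has an increasing $C^2$ utility $U_s$ on $[m_s,M_s]\subset[0,\infty)$, with $-U_s''\ge1/\alpha_s$. Without error it would send at rate $\phi_s(q_s)$, the maximizer of $U_s(x)-q_sx$. The function $\phi_s$ is nonincreasing and $\alpha_s$-Lipschitz.

With error, the rates $x_s(t)\in[m_s,M_s]$ are independent given the past, and the law of $x_s(t)$ depends only on $q_s(t)$. Its mean $\bar x_s(q)$ is the *mean demand*, which will always be nonincreasing and $\bar\alpha$-Lipschitz. We measure the error by a ratio $\theta$ of variance to slope:
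$$\operatorname{Var}(x_s\mid q)\le-\theta\,\bar x_s'(q)\quad\text{for almost every }q.\tag{2}$$

Tail bounds will come from the following argument of Aida and Stroock [11].

*Lemma 1:* Let $Y$ be bounded with mean zero, and let $\varphi(\beta)=Ee^{\beta Y}$. If $\operatorname{Var}(e^{\beta Y/2})\le\frac12V\beta^2\varphi(\beta)$ for $0\le\beta\le V^{-1/2}$, then
$$P(Y\ge r)\le\Psi(r):=4e^{-r/\sqrt V}.\tag{3}$$

*Proof.* Since $(1-u)^{-1}\le4^u$ on $[0,\frac12]$, the hypothesis gives $\varphi(\beta)\le2^{V\beta^2}\varphi(\beta/2)^2$. Iterating gives $\varphi(\beta)\le4^{V\beta^2}$. Apply Markov's inequality with $\beta=V^{-1/2}$. ■

## III. Price Fluctuation under Continuous Error

Suppose that $x_s(t)=X_s(q_s(t),\omega_s(t))$. The noise vectors $\omega_s(t)$ are independent, and their laws do not depend on $t$. We write $\delta$ for the difference between two values of a quantity, and assume:

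**E1:** Each $\omega_s(t)$ has a density on an open convex set and satisfies the Poincaré inequality $\operatorname{Var}g\le E\|\nabla g\|^2$.

**E2:** For any two arguments of $X_s$ there is $A\in[0,\bar\alpha]$ such that
$$(\delta x+A\,\delta q)^2\le\theta A\,\|\delta\omega\|^2 .$$

Standard Gaussian vectors satisfy E1, as do vectors of independent exponentials of mean $\frac12$ [12, Ch. 4]. Condition E2 is a pathwise form of (2), and we verify it for specific error models in Section IV. It allows the slope $A$ to vanish.

*Theorem 1:* Assume E1 and E2. Let $\lambda=\gamma\bar\alpha\bar L\bar S$ be the loop gain, suppose that $\kappa:=2-(1+6\tau)\lambda>0$, and set
$$V=\frac{\gamma\theta}{\kappa}\left(1+2\sqrt{\tau\lambda/\kappa}\right)^2.\tag{4}$$
Then for every $T$, the vector $p(T)$ is a $\sqrt V$-Lipschitz function of the entire noise history. For every 1-Lipschitz $f$,
$$\operatorname{Var}f(p(T))\le V,$$
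and $f(p(T))-Ef(p(T))$ satisfies (3). If the noise is standard Gaussian, one may take $\Psi(r)=e^{-r^2/2V}$.

*Proof.* Run the algorithm with two noise sequences and the same initial history. Put $d=\delta p$ and $g=\gamma\,\delta y$, both zero at negative times. Norms and inner products of whole sequences are taken over $0\le t<T$. By Cauchy–Schwarz, $\|g\|\le\gamma\sqrt K\|\delta x\|$.

*a) Energy balance:* Clipping is monotone and 1-Lipschitz, so $d_l(t+1)$ lies between $0$ and $d_l(t)+g_l(t)$. Hence
$$D_l(t):=(d_l(t)+g_l(t))^2-d_l(t+1)^2\ge0 .$$
With $\mathcal D=\sum_l\sum_{0\le t<T}D_l(t)$, telescoping gives
$$\|d(T)\|^2+\mathcal D=2\langle d,g\rangle+\|g\|^2.\tag{5}$$

*b) Movement during a delay:* Fix a link and drop its index. For $a\le b$, let $G=\sum_{a\le t<b}|g(t)|$. We claim that
$$|d(b)-d(a)|\le2G+\Big(\sum_{a\le t<b}D(t)\Big)^{1/2}.\tag{6}$$
Let $\rho_t=|d(t)+g(t)|-|d(t+1)|$ be the amount removed by clipping, and let $\sigma_t=\sum_{t\le j<b}\rho_j$. Then $|d(b)-d(a)|\le G+\sigma_a$.

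Summing $|d(j+1)|\le|d(j)|+|g(j)|-\rho_j$ over $t<j<b$ gives $|d(t+1)|\ge\sigma_{t+1}-G$. Therefore
$$D(t)=\int_0^{\rho_t}2(|d(t+1)|+u)\,du\ \ge\int_{\sigma_{t+1}}^{\sigma_t}2(u-G)^+du .$$
Summing over $t$ gives $\sum D(t)\ge((\sigma_a-G)^+)^2$, which proves (6).

*c) Removal of the delays:* Grouping terms by sending time,
$$\langle d,g\rangle=\gamma\sum_{0\le t<T}\sum_s\sum_{l\in L(s)}\delta x_s(t)\;d_l(t+\tau^f_{ls})\,1\{t+\tau^f_{ls}<T\}.$$
With $a=t-\tau^b_{ls}$ and $b=\min(t+\tau^f_{ls},T)$, the factor multiplying $\delta x_s(t)$ equals
$$d_l(a)+[d_l(b)-d_l(a)]-d_l(T)\,1\{t+\tau^f_{ls}\ge T\}.$$
The first term sums over the route to $\delta q_s(t)$. For fixed $(s,l)$, each window $[a,b)$ has length at most $\tau$, each time lies in at most $\tau$ windows, and the last term occurs at most $\tau$ times. By (6) and Cauchy–Schwarz over the triples $(t,s,l)$,
$$\langle d,g\rangle\le\gamma\langle\delta x,\delta q\rangle+\gamma\sqrt K\|\delta x\|\left(2\tau\|g\|+\sqrt{\tau\mathcal D}+\sqrt\tau\,\|d(T)\|\right).$$
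Substitute this in (5) and complete the squares. With $\chi=\gamma\sqrt{\tau K}\|\delta x\|$,
$$(\|d(T)\|-\chi)^2+(\sqrt{\mathcal D}-\chi)^2\le2\gamma\langle\delta x,\delta q\rangle+(1+6\tau)\gamma^2K\|\delta x\|^2.\tag{7}$$

*d) Damping at the sources:* For each $(s,t)$ take $A$ from E2 and put $\zeta=\delta x/\sqrt A$. If $A=0$ then $\delta x=0$, and we put $\zeta=0$. Then
$$(\delta x)^2\le\bar\alpha\zeta^2,\qquad \delta x\,\delta q\le-\zeta^2+\sqrt\theta\,|\zeta|\,\|\delta\omega_s(t)\| .$$
Let $Z=\sqrt\gamma\|\zeta\|$ and $N=\sqrt{\gamma\theta}\|\delta\omega\|$. The right side of (7) is at most $2NZ-\kappa Z^2$, which is at most $N^2/\kappa$. The left side is nonnegative, so $Z\le2N/\kappa$. Since $\chi\le\sqrt{\tau\lambda}\,Z$,
$$\|d(T)\|\le\frac N{\sqrt\kappa}+\frac{2\sqrt{\tau\lambda}\,N}{\kappa}=\sqrt V\,\|\delta\omega\| .$$

*e) Concentration:* The Poincaré inequality passes to product measures with the same constant [12, Ch. 4]. Let $Y$ be a bounded, centered, $\sqrt V$-Lipschitz function of the noise. Applying the inequality to $Y$ gives $\operatorname{Var}Y\le V$, and applying it to $e^{\beta Y/2}$ gives the hypothesis of Lemma 1. The last assertion is Gaussian concentration [12, Ch. 5]. ■

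Without delay, the stepsize condition is $\gamma<2/(\bar\alpha\bar L\bar S)$, which is the error-free condition of [3], and $V=\gamma\theta/(2-\lambda)$. With any fixed delay, $V\sim\gamma\theta/2$ as $\gamma\to0$. We have not assumed that $R$ has full rank, that the optimal prices are unique, or that the set of bottlenecks is fixed.

## IV. Additive Error and Weighted Marks

*Additive Error*

Let $x_s=\phi_s(q_s+v_s)$, where $v_s$ is a $\sigma_s$-Lipschitz function of a standard Gaussian vector. A Gaussian error of variance $\sigma_s^2$, biased or not, is an example. Then $\delta x=-A(\delta q+\delta v)$ for some $A\in[0,\alpha_s]$. Thus E2 holds with $\bar\alpha=\max_s\alpha_s$ and $\theta=\max_s\alpha_s\sigma_s^2$.

If $p_{\max}<\infty$, this covers every error with a positive continuous density, however heavy its tails. Indeed, clipping $v_s$ to $[-\bar Lp_{\max},U_s'(m_s)]$ does not change the rate, and the clipped error is a Lipschitz function of a Gaussian.

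Now take one link, one source with linear demand, Gaussian error, no delay and no price cap. Start at the equilibrium price $p^*$, and move the zero-price and rate boundaries far away. Then $z=p-p^*$ tends in law to the autoregression
$$z(t+1)=(1-\gamma\bar\alpha)z(t)-\gamma\bar\alpha\sigma\,\omega(t),$$
whose variance tends to $\gamma\theta/(2-\lambda)$. Hence (4) is exact for $\tau=0$. *For given $\gamma$, $\theta$ and loop gain, the worst network without delay is a single link.*

*Weighted Marks*

Under REM, in suitable price units, each packet is unmarked with probability $e^{-q}$, independently of the others. Suppose a source examines $w$ packets and gives them independent exponential weights of mean one. Let $u$ be the total unmarked weight divided by $w$. This is an unbiased estimate of $e^{-q}$, and the source sends at rate $\phi_s(-\log u)$, with rate $m_s$ if $u=0$. The rate is nondecreasing in $u$, with Lipschitz constant at most
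$$\bar\alpha:=\max_s\alpha_se^{U_s'(m_s)} .$$

By the memoryless property, $u$ has the law of $\frac1w\sum_i(2\omega_i-q)^+$, where the $\omega_i$ are independent exponentials of mean $\frac12$. In this representation
$$\delta x=\frac kw\sum_it_i\,(2\,\delta\omega_i-\delta q)$$
for some $k\in[0,\bar\alpha]$ and $t_i\in[0,1]$. With $A=\frac kw\sum_it_i$, Cauchy–Schwarz gives E2 with $\theta=4\bar\alpha/w$. Thus this randomization at the sources brings REM marks under Theorem 1 on every network, even when $w=1$.

## V. Quantized Marking with Local Traffic

With unweighted marks, a small change in price can flip a mark and cause a jump in the rate, so E2 fails. We therefore study the transition operator instead of sample paths, in the manner of Bakry and Émery [12] (see [13] for reversible particle systems).

Let $\tau=0$, let the capacities be integers, and let $p_{\max}=\gamma B$ for a positive integer $B$. Suppose $Q(0)=p(0)/\gamma$ is an integer vector. We assume:

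**M1:** The rate $x_s$ takes values in an interval of integers with at least two points. For $0\le q\le|L(s)|p_{\max}+\gamma$, the probability of each value is at least $\epsilon$ and is $\epsilon^{-1}$-Lipschitz in $q$, and (2) holds.

**M2:** Each link $l$ has a source $s_l$ whose route is $\{l\}$.

For example, let the rate be a nonconstant integer function of the number of marks among $w$ packets, which falls by zero or one with each mark. Then M1 holds if the marking probability stays away from $0$ and $1$ and its derivative lies between two positive constants. Condition M2 is the local traffic assumption of [14].

The process $Q=p/\gamma$ is a Markov chain on $\{0,\dots,B\}^L$, in general not reversible. Let $\mathcal P$ be its transition operator. Put $\nabla_lf(Q)=f(Q+e_l)-f(Q)$ if $Q_l<B$, and $\nabla_lf(Q)=0$ otherwise.

*Theorem 2:* In this setting there are $\gamma_0,C>0$, depending only on $\epsilon,\theta,\bar L,\bar S$, such that the following holds for $\gamma\le\gamma_0$ and
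$$V=\tfrac12\gamma\theta\,(1+C\gamma).$$
For every $f$ and $T$,
$$\operatorname{Var}f(Q(T))\le\gamma^{-2}V\,E\|\nabla f(Q(T))\|^2.\tag{8}$$
In particular $\operatorname{Var}p_l(T)\le V$. If $\|\nabla f\|\le\gamma$ everywhere, then $f(Q(T))-Ef(Q(T))$ satisfies (3). Moreover, the chain has a unique stationary law, and the law of $Q(T)$ is within $L^{3/2}Be^{-\gamma T/C}$ of it in total variation.

*Proof.* The constant $C$ may change from line to line. Fix $f$ and a state $Q$. Extend $f$ to $\mathbb Z^L$ by clipping its argument, and for a rate vector $x$ define
$$G(x)=f(Q-c+Rx),\qquad v_l(x)=f(Q-c+Rx+e_l)-G(x).$$
In steps a)–c), expectations are over the rates drawn at $Q$. Put $\bar v=Ev$, $W_l=\operatorname{Var}v_l$ and $W=\sum_lW_l$. Each $v_l$ is either zero or the value of $\nabla_lf$ at the next state, so
$$\mathcal P\|\nabla f\|^2(Q)\ge\|\bar v\|^2+W.\tag{9}$$
Define
$$a_s=\frac{\bar x_s(q_s)-\bar x_s(q_s+\gamma)}\gamma,\qquad H=R\operatorname{diag}(a_s)R^{\mathsf T},\qquad h=\bar v^{\mathsf T}H\bar v .$$
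By M1, each rate takes at most $1/\epsilon$ values, and their probabilities vary by factors $1+O(\gamma)$ on $[q_s,q_s+\gamma]$. Hence $a_s\le C$, and (2) gives
$$\epsilon/2\le\operatorname{Var}x_s\le(1+C\gamma)\theta a_s .$$
With M2, this implies $C^{-1}I\preceq H\preceq CI$.

*a) Linearization along a route:* Let
$$\rho_s(x)=\sum_{l\in L(s)}\max_{x'}|v_l(x')-\bar v_l|,$$
where $x'$ ranges over the possible rate vectors that agree with $x$ outside $\{s\}\cup\{s_l:l\in L(s)\}$. Every setting of these coordinates has probability at least $\epsilon^{\bar L+1}$. Thus $E\rho_s^2\le C\sum_{l\in L(s)}W_l$, and so $\sum_sE\rho_s^2\le CW$.

We claim that if $x$ and $x'$ differ only in coordinate $s$, then
$$|G(x')-G(x)-(x_s'-x_s)\langle R_s,\bar v\rangle|\le C\rho_s(x).\tag{10}$$
It suffices to treat $x'_s=x_s+1$. A unit increase of $x_{s_l}$ changes $G$ by a value of $v_l$, which settles the case $s=s_l$. Otherwise, pass from $x$ to $x'$ as follows.

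1. Lower each $x_{s_l}$, $l\in L(s)$, to its minimum, and then raise it by one, in unit moves.
2. Simultaneously lower all these rates by one and raise $x_s$ by one. This leaves $Rx$, and hence $G$, unchanged.
3. Restore the $x_{s_l}$ in unit moves.

Every intermediate vector is a possible rate vector. For each $l\in L(s)$ there are at most $C$ unit moves, with signed count $+1$. Replacing each value of $v_l$ by $\bar v_l$ proves (10).

*b) Variance created in one step:* The Efron–Stein inequality, (10) and Minkowski's inequality give
$$\sqrt{\operatorname{Var}G}\le\sqrt{(1+C\gamma)\theta h}+C\sqrt W.\tag{11}$$

*c) Gradient lost in one step:* Suppose $Q_l<B$, and let $E^l$ denote expectation over the rates drawn at $Q+e_l$. Then
$$\nabla_l\mathcal Pf(Q)=\bar v_l+(E^l-E)v_l+(E^l-E)G .$$
Only the laws of the sources in $S(l)$ change, so the likelihood ratio is $1+O(\gamma)$. The middle term is therefore at most $C\gamma\sqrt{W_l}$ in absolute value.

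In the last term, change these laws one at a time. By (10), source $s$ contributes $-\gamma a_s\langle R_s,\bar v\rangle$, with an error of at most $C\gamma E\rho_s$. Taking norms over $l$,
$$\|\nabla\mathcal Pf(Q)\|\le\|(I-\gamma H)\bar v\|+C\gamma\sqrt W .$$
Square this, and use $H^2\preceq CH$ and $\|\bar v\|^2\le Ch$. The cross term is at most $W/4+C\gamma^2h$. For small $\gamma$ we obtain
$$\|\nabla\mathcal Pf(Q)\|^2\le\|\bar v\|^2-(2-C\gamma)\gamma h+W/2.\tag{12}$$
By (9), it follows that
$$\mathcal P\|\nabla f\|^2-\|\nabla\mathcal Pf\|^2\ge(2-C\gamma)\gamma h+W/2 .$$
Applying Cauchy–Schwarz to (11) now gives, at every state,
$$\mathcal P(f^2)-(\mathcal Pf)^2\le\left(\frac{(1+C\gamma)\theta}{(2-C\gamma)\gamma}+C\right)\left(\mathcal P\|\nabla f\|^2-\|\nabla\mathcal Pf\|^2\right).\tag{13}$$
The first factor is at most $\gamma^{-2}V$ for a suitable constant in $V$.

*d) Summation over time:* Let $f_t=\mathcal P^{T-t}f$, so that $f_t(Q(t))$ is a martingale. By (13), its increment from $t$ to $t+1$ has second moment at most
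$$\gamma^{-2}V\left(E\|\nabla f_{t+1}(Q(t+1))\|^2-E\|\nabla f_t(Q(t))\|^2\right).$$
Summing proves (8).

If $\|\nabla f\|\le\gamma$, then $\|\nabla e^{\beta f/2}\|^2\le\frac14\beta^2\gamma^2e^{\beta\gamma}e^{\beta f}$. For $\beta\le V^{-1/2}$ and small $\gamma$ we have $e^{\beta\gamma}\le2$, so (8) gives the hypothesis of Lemma 1.

Finally, (9) and (12) imply $\|\nabla\mathcal Pf\|^2\le(1-\gamma/C)\mathcal P\|\nabla f\|^2$. An indicator function has $\|\nabla f\|\le\sqrt L$, and any two states are joined by at most $LB$ unit steps. This gives the last assertion. ■

## VI. Attraction at All Links

The preceding theorems bound deviations from the mean. We now locate the mean. Define the *expected load*
$$\bar y_l(t)=\sum_{s\in S(l)}\bar x_s\big(q_s(t-\tau^f_{ls})\big).$$
It differs from $y_l(t)$ only by the latest centered errors of the link's own sources, which no choice of stepsize can remove. Let $b_l=\max(c_l,\sum_{s\in S(l)}M_s)$, so that $|y_l-c_l|\le b_l$.

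*Definition:* For $r>0$ put $\Delta_l=\bar\alpha Kr+b_l\Psi(r)$. Link $l$ is *$r$-balanced* at time $t$ if
$$p_l(t)>2r\ \Rightarrow\ \bar y_l(t)\ge c_l-\Delta_l,\qquad p_l(t)<p_{\max}-2r\ \Rightarrow\ \bar y_l(t)\le c_l+\Delta_l .$$

For $p_{\max}=\infty$, these conditions are approximate complementary slackness and approximate feasibility.

*Theorem 3:* Assume the hypotheses of Theorem 1 or Theorem 2, with the corresponding $\Psi$. If $p_{\max}=\infty$, assume also that $\sum_{s\in S(l)}\bar x_s(\infty)<c_l$ for every $l$. Then the mean rates $Ex_s(t)$ converge to limits that do not depend on the initial history. For every $l$ and $r>0$,
$$\limsup_{t\to\infty}P(\text{link }l\text{ is not }r\text{-balanced at time }t)\le2\Psi(r).$$

*Proof.* Let
$$u_l(t)=p_l(t)-p_l(t-1)-\gamma(y_l(t-1)-c_l)$$
be the correction made by clipping. Then
$$-\gamma b_l\,1\{p_l(t)=p_{\max}\}\le u_l(t)\le\gamma b_l\,1\{p_l(t)=0\}.\tag{14}$$
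In a stationary regime, the bounded increments of $p_l$ have mean zero, so $Eu_l=\gamma(c_l-Ey_l)$. We first show that $Ex(t)$ and $Eu(t)$ converge to their stationary values. In the setting of Theorem 2 this is immediate. Steps a) and b) treat the setting of Theorem 1.

*a) Existence of a stationary regime:* The recent prices and rates form a Feller chain. By the Krylov–Bogolyubov theorem, it suffices to bound $Ep_l(t)$ uniformly in $t$. Only $p_{\max}=\infty$ needs an argument.

Choose $q_0$ and $\eta>0$ with $\sum_{s\in S(l)}\bar x_s(q_0)\le c_l-\eta$. If $t\ge\tau$ and $p_l(t)\ge q_0+(\tau+1)\gamma b_l$, then $\bar y_l(t)\le c_l-\eta$ and $u_l(t+1)=0$. By Theorem 1, the probability of this event tends to one as $Ep_l(t)\to\infty$, uniformly in $t$. Since $Ey_l(t)=E\bar y_l(t)$, the mean price decreases whenever it exceeds a fixed level. Its increments are bounded, so it is bounded.

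*b) Convergence of the means:* Drive the given trajectory and a stationary one with the same noise, and repeat the proof of Theorem 1. The different initial histories add $\|d(0)\|^2$ to (5) and a constant to the bound on $\|g\|$. In step c) of that proof, set aside the finitely many terms with sending time below $\tau$. Then (7) holds with an extra term $C_0(1+\|\delta x\|)$ on the right, where $C_0$ is random, finite, and independent of $T$.

Now $N=0$, so the rest of the right side is at most $-\kappa Z^2$. Hence $Z$ and $\mathcal D$ stay bounded as $T\to\infty$. It follows that $\delta x(t)\to0$ and $|\delta u_l(t+1)|^2\le D_l(t)\to0$ almost surely. Bounded convergence gives the convergence of the means.

*c) Balance:* In both settings we now have
$$c_l-E\bar y_l(t)=Eu_l(t)/\gamma+o(1).$$
If $Ep_l(t)\le r$, then $P(p_l(t)>2r)\le\Psi(r)$. Otherwise $P(p_l(t)=0)\le\Psi(r)$, and (14) gives
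$$E\bar y_l(t)\ge c_l-b_l\Psi(r)-o(1).$$

The centered variables $\pm(\bar y_l(t)-E\bar y_l(t))/(\bar\alpha K)$ also have tails bounded by $\Psi$. In Theorem 1 they are $\sqrt V$-Lipschitz functions of the noise, and in Theorem 2 their gradients have norm at most $\gamma$. Thus, whatever the value of $Ep_l(t)$, the first implication in the definition fails with probability at most $\Psi(r)+o(1)$. The second follows in the same way from the left inequality in (14). ■

Taking $r=\sqrt V\log(8L/\varepsilon)$ makes all links balanced simultaneously, with asymptotic probability at least $1-\varepsilon$. For fixed local parameters, a prescribed tolerance at every link therefore needs only $\gamma$ of order $1/\log^2L$, or $1/\log L$ for Gaussian noise.

When $\tau=0$ and $p_{\max}=\infty$, this event has a direct interpretation. Consider the utility maximization problem whose demand functions are $\bar x_s$. The vector $(\bar x_s(q_s(t)))_s$ solves it exactly after each capacity is changed by at most $\Delta_l$ and each marginal utility by at most $2\bar Lr$. The multipliers are $p_l(t)1\{p_l(t)>2r\}$. We do not claim a bound on the distance to the unperturbed optimizer.

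## VII. Amplification of Quantization Error

Linearization suggests that (2) alone should give a price variance of about $\gamma\theta/2$ or less. We now show that this is false in large networks, however small the stepsize. The mechanism resembles the pinning of integer-valued Gaussian fields in statistical physics [15].

We use a monotonicity theorem of Regev and Stephens-Davidowitz [16, Sec. 4]. For fixed $u\in\mathbb R^k$, the ratio
$$\frac{\sum_{j\in\mathbb Z^k}\exp\big(-(j+u)^{\mathsf T}\Sigma^{-1}(j+u)\big)}{\sum_{j\in\mathbb Z^k}\exp\big(-j^{\mathsf T}\Sigma^{-1}j\big)}\tag{15}$$
is nondecreasing in the positive definite matrix $\Sigma$, in the semidefinite order.

*Theorem 4:* For every $\gamma>0$ and $V_0>0$ there is a network with $\bar L,\bar S\le4$, invertible $R$, no delay and no price cap, with the following properties. Each source chooses between two rates according to one mark, whose probability is a logistic function of the route price. The mean demands are 1-Lipschitz, and (2) holds with equality for $\theta=1$. Yet, starting from the equilibrium prices, $\operatorname{Var}p_l(t)>V_0$ for some $l$ and $t$.

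*Proof.*

*a) The network:* We use two kinds of gates. Each adds three links $i,i',o$ and three routes, and has output $o$.

- An *averaging gate* with input links $a,b$ has routes $\{a,b,i,i'\}$, $\{i,o\}$, $\{i',o\}$.
- A *doubling gate* with input link $a$ has routes $\{a,i\}$, $\{a,i'\}$, $\{i,i',o\}$.

A vector $z$ sums to zero on the routes of an averaging gate exactly when $z_o=-z_i=-z_{i'}=(z_a+z_b)/2$. For a doubling gate the condition is $z_i=z_{i'}=-z_a$ and $z_o=2z_a$.

Fix integers $n>m\ge1$. Start with $k=2^n$ leaf links, each with a single-link source. Combine them in a binary tree of averaging gates. Follow the root by a chain of $n-m$ doubling gates, and call the last output $\ell$. Then $\bar L,\bar S\le4$, and $R$ is square.

A vector that sums to zero on all gate routes is determined by its leaf values $a\in\mathbb R^k$, which are arbitrary. Write it as $\Gamma a$. It follows that $R$ is invertible and that the gate routes form a basis of $\ker\Gamma^{\mathsf T}$.

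Level $j$ of the tree contributes a positive semidefinite matrix of norm $3\cdot2^{-j}$ to $\Gamma^{\mathsf T}\Gamma$. The leaves and the tree together therefore contribute a matrix $\Sigma$ with $I\preceq\Sigma\preceq4I$. The row of $\Gamma$ for a link $l$ in the doubling chain is $\beta_l\mathbf 1^{\mathsf T}$, where
$$\beta_\ell=2^{-m},\qquad 4^{-m}\le\|\beta\|^2\le2\cdot4^{-m}.$$

Let $\eta_s=1$ for the leaf sources and $\eta_s=\eta\in(0,1]$ for the gate sources. Source $s$ sends at rate $2+\eta_s\sigma_s$, where $\sigma_s=\pm1$ has probability proportional to
$$\exp\big(-\eta_s\sigma_s(q_s-p_0|L(s)|)\big).$$
Both the variance and the negative slope of the mean equal $\eta_s^2\operatorname{sech}^2(\eta_s(q_s-p_0|L(s)|))$. Set $c_l=2|S(l)|$ and $p(0)=p_0\mathbf 1$, which is the equilibrium.

We analyze $z=p-p_0\mathbf 1$ without clipping. Its law then does not depend on $p_0$. At the end, we choose $p_0$ so large that no price can reach zero by the time in question.

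*b) The long-run law:* Let $J=R\operatorname{diag}(\eta_s)$ and $N(t)=\sum_{j<t}\sigma(j)$, so that $z=\gamma JN$. The probability of a step from $z$ to $z'=z+\gamma J\sigma$ is proportional to $e^{-\langle z,z'\rangle/\gamma}$. With $\hat z=(z+z')/2$, this weight equals
$$\exp\big(-\|\hat z\|^2/\gamma+\gamma\|J\sigma\|^2/4\big).\tag{16}$$

Thus $N$ is a random walk with symmetric, summable edge weights on a connected bipartite graph. The two classes of vertices are the all-even and the all-odd integer vectors. The law of the edge $(N(2t),N(2t+1))$ converges to the normalized weights (16).

Edges correspond bijectively to their midpoints, which are the vectors with all coordinates in $\mathbb Z+\frac12$. As $\eta\to0$, we have $\|J\sigma\|^2\to k$ uniformly, and the sums over gate coordinates become Riemann sums over $\ker\Gamma^{\mathsf T}$. So, letting $t\to\infty$ and then $\eta\to0$, the law of $(z(2t)+z(2t+1))/2$ converges weakly to a law $\mu$. This law has density proportional to $e^{-\|z\|^2/\gamma}$ on the union of parallel affine subspaces
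$$\Gamma^{\mathsf T}z\in\gamma(\mathbb Z+\tfrac12)^k.\tag{17}$$

*c) Repulsion from equilibrium:* View $\mu$ as the Gaussian law with covariance $\frac\gamma2I$, conditioned on (17). Before conditioning,
$$\Gamma^{\mathsf T}z=\xi+Y\mathbf 1,\qquad Y=\sum_{l\text{ in the chain}}\beta_lz_l,$$
where $\xi$ is independent of $Y$ and has covariance $\frac\gamma2\Sigma$. Under $\mu$, the density of $Y$ is therefore proportional to
$$e^{-y^2/(\gamma\|\beta\|^2)}\,\Phi(\tfrac12-y/\gamma),\qquad \Phi(u)=\sum_{j\in\mathbb Z^k}e^{-\gamma(j+u\mathbf 1)^{\mathsf T}\Sigma^{-1}(j+u\mathbf 1)}.$$

Since $\Sigma\preceq4I$, the monotonicity of (15) gives
$$\frac{\Phi(u)}{\Phi(0)}\le\left(\frac{\sum_{j\in\mathbb Z}e^{-\gamma(j+u)^2/4}}{\sum_{j\in\mathbb Z}e^{-\gamma j^2/4}}\right)^k\le\rho^k\qquad\text{for }\tfrac14\le u\le\tfrac34 .$$
Here $\rho$ depends only on $\gamma$, and $\rho<1$ because a periodized Gaussian has strictly positive Fourier coefficients. In the other direction, pairing $j$ with $-j$ and using $\Sigma\succeq I$ gives $\Phi(u)\ge e^{-\gamma ku^2}\Phi(0)$.

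Compare the masses of the intervals $|y|\le\gamma/4$ and $|y-\gamma/2|\le\gamma/(4\sqrt k)$. This gives
$$\mu(|Y|\le\gamma/4)\le\sqrt k\,\rho^k\,e^{\gamma(4^m+1)} .$$
For fixed $m$ and large $n$ the right side is at most $\frac12$, so $E_\mu Y^2\ge\gamma^2/32$.

*d) The last link:* We have $z_\ell=\beta_\ell Y/\|\beta\|^2+Y'$, where $Y'$ is a centered Gaussian independent of $(\xi,Y)$ and hence unaffected by the conditioning. Therefore
$$E_\mu z_\ell^2\ge4^{m-1}\gamma^2/32 .$$
Choose $m$ so that this exceeds $V_0$, and then choose $n$ as in step c). Second moments are lower semicontinuous under weak convergence. So for small $\eta$ and large $t$, one of $z_\ell(2t)$ and $z_\ell(2t+1)$ has second moment above $V_0$. Both have mean zero by symmetry. Taking $p_0>4\gamma(2t+1)$ excludes clipping and completes the proof. ■

For $\gamma<1/8$, Theorem 1 bounds the price variance on this same topology by $\gamma/(2-16\gamma)$, for any errors satisfying E1 and E2 with $\bar\alpha=\theta=1$. Two error models with the same ratio of variance to slope can thus behave entirely differently in a large network.

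## VIII. Conclusion and Future Work

Under E1–E2, or under M1–M2 in the setting of Section V, and with the stated stepsize conditions, independent estimation errors do not accumulate across a network. The variance of every price is at most about $\gamma\theta/2$ for small $\gamma$, and all links are balanced simultaneously at a logarithmic cost. For these random error models, this addresses both limitations noted in [1]. Theorem 4 shows that no such bound on prices follows from the ratio (2) alone.

Some cases remain open. Theorem 2 does not cover delays, or unweighted marks without local traffic. The networks of Theorem 4 are very large and violate both M1 and M2, and the theorem concerns prices rather than loads. We expect, but have not proved, that unweighted marks behave well on general networks once $\gamma$ is below an inverse power of $\log L$. In the setting of Theorem 1, we also have no bound on the time needed to reach the regime of Theorem 3.
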